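# The Price of Sparse Preconditioning for Linearized Bregman Algorithms on Loop Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The linearized Bregman algorithm can be accelerated by replacing its constraints with an equivalent system whose rows are orthonormal, but that system is usually dense. We ask whether an equivalent system can be both sparse and well conditioned, and study this for the loop equations of a weighted graph with $n$ edges. For infinitely many $n$ we construct a graph with resistances in $[1/n,1]$ on which every equivalent matrix $M$ satisfies $\kappa(M)\operatorname{nnz}(M)\ge n\exp(c\sqrt{\log n})$. Here $\kappa$ is the squared condition number and nnz counts nonzero entries. Conversely, every graph with polynomially bounded resistance ratio admits an equivalent matrix for which this product is at most $n\exp(O(\sqrt{\log n\log\log n}))$. For equal resistances the overhead is only polylogarithmic. The results concern explicitly stored matrices, and the upper bounds are existence statements.

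**Key words:** *linearized Bregman iteration, preconditioning, sparsity, cycle space, totally unimodular matrix*

**Mathematics Subject Classification:** *65F08, 65F50, 05C21, 90C25*

## 1 Introduction

The linearized Bregman (LBreg) algorithm [20] solves

$$\min_x\Big\{\|x\|_1+\frac1{2\alpha}\|x\|_2^2:\ Ax=b\Big\}.\tag{1.1}$$

Sun, Zhang and Cheng [18] accelerate it by first passing to an equivalent linear system with a small condition number. They show that a matrix $V$ with orthonormal rows maximizes their convergence constant $\omega$ among all equivalent systems. They also recall that a preconditioned matrix ought to remain sparse, which $V$ generally does not. This paper examines whether the two requirements can be met together.

### 1.1 Equivalent systems and their cost

Let $W\subset\mathbb R^n$ be the row space of $A$, and let $\Pi$ be the orthogonal projector onto $W$. Write $S_A$ for the set of matrices, with any number of rows, whose row space is $W$. If $Ax=b$ is consistent, each $M\in S_A$ gives an equivalent system $Mx=b'$, on which LBreg reads

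$$x^k=\alpha\operatorname{shrink}(M^Ty^k),\qquad y^{k+1}=y^k+h(b'-Mx^k).$$

One iteration costs about $\operatorname{nnz}(M)$ operations. Define

$$\kappa(M)=\|M\|_2^2\,/\,\lambda_{\min}^{++}(M^TM),$$

where $\lambda_{\min}^{++}$ is the least positive eigenvalue. After rescaling $M$, we have $\Pi\preceq M^TM\preceq\kappa(M)\Pi$.

This number governs the iteration in two ways. First, the constant $\omega_M$ of [10, 18] is the minimum of $\lambda^{++}_{\min}(M_X^TM_X)/\|M\|_2^2$ over nonzero column submatrices $M_X$, multiplied by a factor independent of $M$. Hence $\omega_M\ge\omega_V/\kappa(M)$.

Second, suppose $A$ has no zero column. Choose $w\in W$ with all $|w_e|>1$, and put $b=\alpha A\operatorname{shrink}(w)$. Near $w$, one step multiplies the error $M^Ty^k-w$ by $I-h\alpha M^TM$. For every $h$, the spectral radius of this map on $W$ is at least $(\kappa(M)-1)/(\kappa(M)+1)$.

We therefore measure the cost of $M$ by $\kappa(M)\operatorname{nnz}(M)$.

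### 1.2 Loop systems

Let $G$ be a loopless multigraph with $n$ arbitrarily oriented edges, at least one cycle, and resistances $r_e>0$. A *circulation* is a vector $z\in\mathbb R^E$ that conserves flow at every vertex. Its energy is $\mathcal E(z)=\sum_er_ez_e^2$. Put $D=\operatorname{diag}(\sqrt{r_e})$. A *loop matrix* is a matrix $A$ with row space

$$W=\{Dz:\ z\text{ a circulation}\}.$$

Thus $Ax=b$ prescribes the sums of $Dx$ around all cycles, as in Kirchhoff's voltage law. Minimizing an $\ell_1$ norm under such constraints is a standard model for phase unwrapping [4].

These systems are very favourable for sparsity. One can take $A=A_0D$, where $A_0$ is a totally unimodular fundamental cycle matrix with $O(n\log^2n)$ nonzeros; see (F1) below. Nevertheless, good conditioning has a superpolylogarithmic price. We prove three results.

- **Lower bound (Theorem 3.3).** For infinitely many $n$ there is a graph with resistances in $[1/n,1]$ such that every $M\in S_A$ has $\kappa(M)\operatorname{nnz}(M)\ge n\exp(c\sqrt{\log n})$.
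- **Upper bound (Theorem 2.4).** If $\max r_e/\min r_e\le n^{O(1)}$, some $M\in S_A$ has both $\kappa(M)$ and the number of nonzeros in each column at most $\exp(O(\sqrt{\log n\log\log n}))$.
- **Equal resistances (Theorem 2.5).** Some $M\in S_A$ has $\kappa(M)=O(\log^4n)$ and $\operatorname{nnz}(M)=O(n\log^5n)$.

The first two results match up to a factor $O(\sqrt{\log\log n})$ in the exponent. The third shows that the obstruction needs unequal column weights.

### 1.3 Organization

Section 2 reviews earlier work and proves the upper bound. Section 3 proves the lower bound, and Section 4 concludes. Equal resistances are treated in the Appendix. Throughout, $c$ and $C$ denote positive absolute constants.

## 2 Sparse Preconditioning of Loop Systems

### 2.1 A brief review of related methods

Finding a sparsest basis of a subspace is a classical problem [3, 6], and short cycle bases are surveyed in [8]. Short bases need not be well conditioned.

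The closest work is that of Kelner, Orecchia, Sidford and Zhu [9]. They obtain from a low-stretch tree a weighted cycle basis that is well conditioned in the averaged sense needed by the Kaczmarz method. The cycles may be long, and are handled by a data structure. Schaub, Trefois, Van Dooren and Delvenne [16] interpret this as a product of sparse factors. Sparse approximate Cholesky factors [11] are likewise applied implicitly, through triangular solves.

With such solvers, $\Pi$ can be applied approximately in nearly linear time. Theorem 3.3 shows that no single explicit matrix of size $n\log^{O(1)}n$ can replace them with polylogarithmic condition number. We know of no earlier superpolylogarithmic lower bound of this kind for loop systems, and no earlier upper bound of order $n^{1+o(1)}$.

We use four published results. In each, $m\ge2$ is the number of vertices, and $\delta X$ is the set of edges leaving $X$. For a spanning forest $T$ and $e\notin T$, let $\gamma_e$ be the signed fundamental cycle of $e$. For a vector $\ell$ of edge weights, $\ell(X)$ is the total weight of $X$.

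**(F1)** [1] For nonnegative lengths $\ell$ and weights $a$, some spanning forest satisfies
$$\sum_{e\notin T}a_e\,\ell(\operatorname{supp}\gamma_e)\le C\log^2m\sum_ea_e\ell_e.$$
This follows by averaging over a distribution of trees with low expected stretch.

**(F2)** [14] Every connected capacitated graph has a tree whose leaves are its vertices, with the following property. Give each tree edge the capacity of the corresponding cut in the graph. Then multicommodity demands that are routable in the tree are routable in the graph with congestion $O(\log^3m)$.

**(F3)** [12] Let $U$ be a set of terminals in a capacitated graph, and let $\mu(X)$ be the minimum capacity separating $X\subset U$ from $U\setminus X$. There is a capacitated graph on $U$ in which every cut $\delta X$ has capacity between $\mu(X)$ and $C\mu(X)\log m$.

**(F4)** [7] Suppose the edges of a multigraph are present independently and every cut has expected size at least $C\log m$. With positive probability, every cut has size between $1/2$ and $3/2$ times its expectation.

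### 2.2 Bundling thin edges

The first lemma is the row sampling of [17], with the columns counted.

**Lemma 2.1.** *Let $v_j\in W$ be finitely many vectors with $\Pi\preceq F=\sum_jv_jv_j^T\preceq\tau\Pi$. Put $\ell_e=\sum_{j:\,e\in\operatorname{supp}v_j}\|v_j\|^2$. Then some $M\in S_A$ has $\kappa(M)\le3\tau$ and $O((1+\ell_e)\log n)$ nonzeros in column $e$, for every $e$.*

*Proof.* Keep the row $v_j^T/\sqrt{p_j}$ independently with probability $p_j=\min\{1,C\|v_j\|^2\log n\}$. Since $v_j^TF^+v_j\le\|v_j\|^2$, the matrix Chernoff bound [19] gives $\frac12F\preceq M^TM\preceq\frac32F$ with probability at least $3/4$. Column $e$ has at most $C\ell_e\log n$ nonzeros in expectation. The scalar Chernoff bound controls all columns simultaneously with probability at least $3/4$. □

Fix $N\ge16$ and an integer $K\ge2$. Put $L=C\log^5N$ with $C$ large, and $\Lambda=L+1$. The next lemma replaces edges of capacity $1$ by virtual edges of capacity $K$.

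**Lemma 2.2.** *Let $G$ have at most $N^2$ edges, each either thin, with $c_e^*=1$, or wide, with $c_e^*=K$. There is a loopless multigraph $H$ on the same vertices, and for each $h\in H$ an integral flow $b_h$ in $G$ of value $K$ from the tail of $h$ to its head, such that:*

*(a) $\sum_h|b_h(e)|\le Lc_e^*$ for every edge $e$ of $G$;*

*(b) if $z$ is a circulation with $|z_e|\le1$ on thin edges, then its thin part has the same divergence as some flow $y$ in $H$ with all $|y_h|\le K$.*

*Proof.* We may assume that $G$ is connected. Take the tree of (F2) for the capacities $c^*$, and delete its edges of capacity less than $K$.

Consider a remaining component $T'$, and let $U$ be the set of vertices of $G$ in it. If $|U|\ge2$, define $\mu$ as in (F3) for $T'$ and $U$. Then $\mu(X)\ge K$ for $\emptyset\ne X\subsetneq U$.

Multiply the capacities given by (F3) by $(C\log N)/K$, and round them independently and without bias to adjacent integers. By (F4), this produces a multigraph on $U$ with

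$$\mu(X)\le K|\delta_HX|\le O(\log^2N)\,\mu(X)\qquad(X\subset U).\tag{2.1}$$

Let $H$ be the union of these multigraphs.

By the upper bound in (2.1), sending $K$ units along the tree for each $h\in H$ causes congestion $O(\log^2N)$. By (F2), these demands can be routed in $G$ with congestion $O(\log^5N)$. For each $h$, draw $K$ unit paths independently from its path decomposition, as in [15], and let $b_h$ be their sum. A Chernoff bound gives (a) with positive probability.

For (b), let $d$ be the divergence of the thin part of $z$. Routing $d$ in the tree puts flow $d(X)$ on the tree edge corresponding to a cut $\delta X$. This respects its capacity.

If that tree edge was deleted, then $\delta X$ contains no wide edge. In that case $d(X)=0$, because $z$ is a circulation. Hence $d$ is routed within the remaining components. On each of them, $d(U)=0$ and $|d(X)|\le\mu(X)\le K|\delta_HX|$. The max-flow min-cut theorem now gives $y$. □

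Call a circulation *feasible* for capacities $c$ if $|z_e|\le c_e$ for all $e$. We next generate all feasible circulations from feasible circulations of small total support. The balance between the number of levels and the loss per level resembles that in [2].

**Lemma 2.3.** *Let the capacities lie in $\{1,K,\dots,K^k\}$, and suppose $\Lambda^k|E|\le N^2$. For charges $\pi_e\ge0$, put*

$$[\pi]=\sum_{c_e=1}\pi_e+K\sum_{c_e>1}\pi_e.$$

*There are finitely many feasible circulations $z_j$ with*

$$\sum_j\pi(\operatorname{supp}z_j)\le(\Lambda^{k+1}-1)[\pi],$$

*such that every feasible circulation equals $\sum_j\lambda_jz_j$ with all $|\lambda_j|\le K\Lambda^k$.*

*Proof.* Apply (F1) with $a=1$ and $\ell=\pi$. The resulting fundamental cycles are feasible and have total charge at most $L\pi(E)$. Every circulation $z$ equals $\sum_{e\notin T}z_e\gamma_e$. This proves the case $k=0$.

For $k\ge1$, call edges of capacity $1$ thin and all others wide, and apply Lemma 2.2. Let $G'$ consist of the wide edges, with their original capacities and charges, together with $H$. Give $h\in H$ capacity $K$ and charge $\pi'_h=\pi(\operatorname{supp}b_h)$.

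Each $b_h$ has $\ell_1$ norm at least $K$, so (a) gives $|H|\le L|E|$. Thus $G'$ has at most $\Lambda|E|$ edges. Since the $b_h$ are integral, (a) also gives $\pi'(H)\le L[\pi]$.

Measured in units of $K$, the capacities of $G'$ lie in $\{1,\dots,K^{k-1}\}$, and every edge of $H$ is thin. Consequently,

$$[\pi']\le\pi'(H)+K\sum_{c_e>1}\pi_e\le\Lambda[\pi].\tag{2.2}$$

Let $z'_j$ be the circulations that the induction hypothesis supplies for $G'$.

Lift a circulation $z'$ of $G'$ to $G$ by

$$\iota z'=z'_{\rm wide}+\frac1K\sum_hz'_hb_h.$$

If $z'$ is feasible, then $\iota z'/\Lambda$ is feasible by (a). Moreover, $\pi(\operatorname{supp}\iota z')\le\pi'(\operatorname{supp}z')$.

Our family consists of the $\iota z'_j/\Lambda$ and the fundamental cycles chosen above. By (2.2), its total charge is at most

$$L[\pi]+(\Lambda^k-1)\Lambda[\pi]=(\Lambda^{k+1}-1)[\pi].$$

Finally, let $z$ be feasible in $G$, and take $y$ from (b). Then $z'=z_{\rm wide}+y$ is a feasible circulation in $G'$. Hence $\iota z'$ is a combination of the $\iota z'_j/\Lambda$ with coefficients at most $K\Lambda^k$ in modulus. The remainder

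$$z-\iota z'=z_{\rm thin}-\frac1K\sum_hy_hb_h$$

is a circulation whose entries are at most $1+LK\le K\Lambda$ in modulus. It is therefore a combination of the fundamental cycles with admissible coefficients. □

### 2.3 The preconditioned system

**Theorem 2.4.** *Let $A$ be a loop matrix, and put $N=\max\{16,\ n\max r_e/\min r_e\}$. There is $M\in S_A$ for which $\kappa(M)$ and the number of nonzeros in each column are at most*

$$\exp\big(C\sqrt{\log N\log\log N}\big).$$

*Proof.* For bounded $N$, an orthonormal basis of $W$ suffices. Assume that $N$ is large.

For $X\subset E$, let $W_X$ consist of the vectors of $W$ supported in $X$. Minimize $\tau$ over positive semidefinite matrices $F_X$ with range in $W_X$, subject to

$$\sum_XF_X\succeq\Pi,\qquad\sum_{X\ni e}\operatorname{tr}F_X\le\tau\quad(e\in E).\tag{2.3}$$

For a solution of (2.3), we have $y^TF_Xy\le\|y_X\|^2\operatorname{tr}F_X$ for every $y$. Hence $\sum_XF_X\preceq\tau\Pi$. Splitting each $F_X$ into rank-one terms gives a family as in Lemma 2.1, with all $\ell_e\le\tau$. It remains to bound the optimal $\tau$.

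The program is strictly feasible. By semidefinite duality, there are a probability vector $\pi$ and a matrix $Y\succeq0$ with range in $W$ such that $\operatorname{tr}Y=\tau$ and

$$v^TYv\le\pi(\operatorname{supp}v)\|v\|^2\qquad(v\in W).\tag{2.4}$$

Put $\bar\pi_e=\pi_e+Y_{ee}/\tau+1/n$, so that $\bar\pi(E)=3$. The numbers $\sqrt{\bar\pi_e/r_e}$ differ by a factor of at most $\sqrt{3N}$. Choose

$$K=\Big\lceil\exp\sqrt{\log N\log\log N}\Big\rceil,\qquad k=\big\lfloor\log_K\sqrt{3N}\big\rfloor.$$

Then $\Lambda^k=\exp(O(\sqrt{\log N\log\log N}))\le N$.

Round each $\sqrt{\bar\pi_e/r_e}$ down to a capacity $c_e$ that is a power of $K$ times the smallest of these numbers. Apply Lemma 2.3 with charges $\bar\pi$, measuring flow in units of the smallest capacity, and put $v_j=Dz_j$.

Feasibility gives $\|v_j\|^2\le\bar\pi(\operatorname{supp}v_j)$. By (2.4),

$$\sum_j\sqrt{v_j^TYv_j}\le\sum_j\bar\pi(\operatorname{supp}v_j)\le3K\Lambda^{k+1}.\tag{2.5}$$

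Let $\xi\in W$ be a centred Gaussian vector with covariance $Y/\tau$, and put $\theta=\max_e|\xi_e|/\sqrt{\bar\pi_e}$. Each variable $\xi_e/\sqrt{\bar\pi_e}$ has variance at most $1$, so $\mathbb E\theta^2=O(\log n)$.

The circulation $D^{-1}\xi/(K\theta)$ is feasible. Therefore $\xi=\sum_j\lambda_jv_j$ with $|\lambda_j|\le K^2\Lambda^k\theta$, and

$$\|\xi\|^2\le K^2\Lambda^k\theta\sum_j|\langle\xi,v_j\rangle|.$$

Take expectations, and use Cauchy–Schwarz and (2.5). Since $\mathbb E\|\xi\|^2=1$, we obtain

$$1\le O(\sqrt{\log n})\,K^3\Lambda^{2k+1}\tau^{-1/2}.$$

Thus $\tau\le\exp(O(\sqrt{\log N\log\log N}))$, and Lemma 2.1 completes the proof. □

For equal resistances, more is true. The proof is in the Appendix.

**Theorem 2.5.** *If all resistances are equal, some $M\in S_A$ has $\kappa(M)=O(\log^4n)$ and $\operatorname{nnz}(M)=O(n\log^5n)$.*

## 3 Why Not Sparser?

The proof of Theorem 2.4 loses a factor at each level of bundling. We now construct a network in which some such loss is unavoidable. Flow entering through a few terminals must spread over many subnetworks to keep its energy small. In most of them it meets no flow from another such terminal, so it must leave through an additional link. The total flow then nearly doubles at each level.

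### 3.1 Preliminaries

Fix $k\ge1$, and put

$$s=(3/2)^k,\qquad\sigma=64s^2.$$

By Bertrand's postulate, choose a prime $q$ with

$$64\sigma^2ks^2\le q\le256\sigma^2ks^2.\tag{3.1}$$

Let $P_i$ be the set of polynomials over $\mathbb F_q$ of degree at most $i$. Distinct members of $P_i$ agree at no more than $i$ points. This is the property used in the designs of Nisan and Wigderson [13].

A *stem of level $i$* is a path of $q^i$ edges, each of resistance $q^{-2i}$. We define graphs $G_i$ with *ports* indexed by $P_i$.

- $G_0$ is a single vertex, called a *centre*, which serves as all $q$ ports.
- For $i\ge1$, take a copy $G_{i-1}^{x,y}$ of $G_{i-1}$ for each $(x,y)\in\mathbb F_q^2$. Add a new vertex for each $p\in P_i$; these are the ports. For each $x$, join $p$ by a stem of level $i-1$ to the port of $G_{i-1}^{x,p(x)}$ indexed by the polynomial $(p(t)-p(x))/(t-x)$.

For fixed $(x,y)$, this quotient maps $\{p\in P_i:p(x)=y\}$ bijectively onto $P_{i-1}$. So each port of each copy receives exactly one stem.

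Form $G$ by joining a new root to every port of $G_k$ with a stem of level $k$. Orient all stems away from the root. The stems form a rooted tree whose leaves are identified, in groups of $q$, at the centres.

There are $q^{2k+1-i}$ stems of level $i$. Hence

$$n=(k+1)q^{2k+1},\qquad\log n=O(k^2),\tag{3.2}$$

and all resistances lie in $[1/n,1]$.

A circulation is constant along each stem. Call a stem *active* if its flow $u$ is nonzero. An active stem of level $i$ contributes $u^2/q^i$ to the energy and $q^i$ to the size of the support. Define its *cost* as the sum of these two contributions. Inactive stems cost nothing.

For a copy $Q$ of $G_i$, let $d^Q\in\mathbb R^{P_i}$ list the flows on the stems entering its ports. These flows sum to zero. Let $\Gamma(Q)$ be the total cost of these stems and of all stems inside $Q$.

### 3.2 Technical lemmas and main result

**Lemma 3.1.** *Let $Q$ be a copy of $G_i$, where $0\le i\le k$. For every circulation such that $d^Q$ has at most $\sigma$ nonzero entries,*

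$$\Gamma(Q)\ge(3/2)^i\,\|d^Q\|_1.$$

*Proof.* An active stem with flow $u$ costs at least $2|u|$. This settles $i=0$.

Let $i\ge1$ and $\Delta=\|d^Q\|_1$. We may assume that $\Delta>0$ and $\Gamma(Q)<s\Delta$. Some entering stem is active, so

$$q^i<s\Delta.\tag{3.3}$$

Consider the stems of level $i-1$ inside $Q$. Fewer than $s\Delta/q^{i-1}$ of them are active, and their squared flows sum to less than $q^{i-1}s\Delta$. By Cauchy–Schwarz, any $j$ of them carry total absolute flow at most

$$\sqrt{j\,q^{i-1}s\Delta}.\tag{3.4}$$

Call a port $p$ a *source* if $d_p^Q\ne0$, whatever its sign. By conservation, the stems descending from sources carry total absolute flow at least $\Delta$. We discard two kinds of these stems.

First, discard those that enter the same subcopy as a stem from another source. Two source polynomials agree at no more than $k$ points, so at most $\sigma^2k$ stems are discarded. By (3.4), (3.3) and (3.1), they carry at most

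$$\sqrt{\sigma^2k\,q^{i-1}s\Delta}\le\Delta\sqrt{\sigma^2ks^2/q}\le\Delta/8.$$

The remaining stems enter distinct subcopies. Discard those whose subcopy has more than $\sigma$ active entering stems. There are at most $s\Delta/(\sigma q^{i-1})$ such subcopies. By (3.4), the stems discarded this time carry at most $s\Delta/\sqrt\sigma=\Delta/8$.

The surviving stems carry at least $3\Delta/4$. Suppose one of them carries flow $u$ into a subcopy $Q'$. The entries of $d^{Q'}$ sum to zero, so $\|d^{Q'}\|_1\ge2|u|$. The induction hypothesis applies to $Q'$. Summing over these distinct subcopies gives

$$\Gamma(Q)\ge(3/2)^{i-1}\cdot2\cdot\frac{3\Delta}4=(3/2)^i\Delta.\qquad\square$$

For a circulation $z$, write $d(z)\in\mathbb R^{P_k}$ for its flows on the stems at the root.

**Lemma 3.2.** *(a) Every circulation satisfies*

$$\|d(z)\|_2^2\le4s^{-2}\,\mathcal E(z)\,|\operatorname{supp}z|.$$

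*(b) For every $p\in P_k$, some nonzero circulation satisfies*

$$d_p(z)^2\ge\frac{q^k}{2(k+1)}\,\mathcal E(z).$$

*Proof.* (a) Let $z\ne0$. If $d(z)$ has more than $\sigma$ nonzero entries, then $|\operatorname{supp}z|\ge\sigma q^k$ and $\mathcal E(z)\ge\|d(z)\|_2^2/q^k$. Multiplying these gives the claim.

Otherwise, apply Lemma 3.1 to $\lambda z$ with $\lambda>0$:

$$\lambda^2\mathcal E(z)+|\operatorname{supp}z|\ge\lambda s\|d(z)\|_1.$$

Taking $\lambda^2=|\operatorname{supp}z|/\mathcal E(z)$ gives the claim, because $\|d(z)\|_1\ge\|d(z)\|_2$.

(b) There are $q^k$ stems of level $0$ below $p$. They end at distinct centres, since the stems descending from any port enter distinct subcopies.

Put flow $1$ on each of them, and flow $-1$ on one other stem at each of these centres. Put zero on the remaining stems of level $0$. Give every higher stem the sum of the level-$0$ flows below it. This defines a circulation with $d_p(z)=q^k$.

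The energy at level $0$ is $2q^k$. A stem of level $i$ lies above $q^i$ stems of level $0$, so Cauchy–Schwarz bounds the energy at every level by $2q^k$. Hence $\mathcal E(z)\le2(k+1)q^k$. □

**Theorem 3.3.** *Let $A$ be a loop matrix of the graph $G$ constructed in Section 3.1. Every $M\in S_A$ satisfies*

$$\kappa(M)\operatorname{nnz}(M)\ge\frac{(9/4)^k}{8(k+1)^2}\,n.\tag{3.5}$$

*In particular, for all large $k$ the right-hand side is at least $n\exp(c\sqrt{\log n})$.*

*Proof.* Rescale $M$ so that $\Pi\preceq M^TM\preceq\kappa(M)\Pi$. Write its rows as $(Dz_j)^T$, where the $z_j$ are circulations. Then $\mathcal E(z_j)\le\kappa(M)$, so Lemma 3.2(a) gives

$$\sum_j\|d(z_j)\|_2^2\le4s^{-2}\kappa(M)\operatorname{nnz}(M).\tag{3.6}$$

For each $p\in P_k$, there is $u_p\in W$ with $d_p(z)=\langle u_p,Dz\rangle$ for all circulations $z$. Lemma 3.2(b) implies $\|u_p\|^2\ge q^k/(2(k+1))$. Therefore

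$$\sum_j\|d(z_j)\|_2^2=\sum_pu_p^TM^TMu_p\ge\frac{q^{2k+1}}{2(k+1)}=\frac n{2(k+1)^2}.$$

Comparing this with (3.6) proves (3.5). The last assertion follows from (3.2). □

The accelerated methods considered in [18] suggest the smaller cost measure $\sqrt{\kappa(M)}\operatorname{nnz}(M)$. The same obstruction applies to it. Every edge of $G$ lies on a cycle, so $\operatorname{nnz}(M)\ge n$. Hence Theorem 3.3 gives

$$\sqrt{\kappa(M)}\operatorname{nnz}(M)\ge n\exp\big(\tfrac c2\sqrt{\log n}\big).$$

## 4 Conclusion

For loop systems with polynomially bounded resistance ratio, an equivalent system can always achieve sparsity and conditioning together with overhead $n^{o(1)}$. Polylogarithmic overhead is impossible in general, even for a sparse totally unimodular matrix with rescaled columns. It becomes possible when the resistances are equal.

A factor $\sqrt{\log\log n}$ remains between the exponents in Theorems 2.4 and 3.3. We have not given an efficient construction for Theorem 2.4. The lower bound concerns $\kappa(M)$ for explicit matrices; it does not restrict implicit solvers or directly bound $\omega_M$.

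## Appendix

*Proof of Theorem 2.5.* We may take all $r_e=1$. We average over trees, following the use of tree distributions for $\ell_p$ oblivious routing in [5].

For a spanning forest $T$, let $B_T(e,f)=1$ if $e\notin T$ and $f$ lies on its fundamental cycle $\gamma_{T,e}$. Set all other entries to zero. Given $Y\succeq0$ with trace $1$, apply (F1) with $a_e=\ell_e=\sqrt{Y_{ee}}$. Since $Y_{ef}\le a_ea_f$, some forest satisfies

$$\langle Y,B_T+B_T^T\rangle\le\rho,\qquad\rho=C\log^2n.$$

By the minimax theorem, there is a distribution $(p_T)$ such that $B=\sum_Tp_TB_T$ satisfies $\lambda_{\max}(B+B^T)\le\rho$. Applying the Perron–Frobenius theorem to each irreducible block gives a positive vector $w$ with $Bw\le\rho w$ and $B^Tw\le\rho w$.

Write $w(\gamma)$ for the total weight of the edges of $\gamma$. For $p_T>0$ and $e\notin T$, define

$$v_{T,e}=\sqrt{\frac{\rho\,p_Tw_e}{w(\gamma_{T,e})}}\ \gamma_{T,e},\qquad F=\sum_{T,e}v_{T,e}v_{T,e}^T.$$

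Every circulation satisfies $z=\sum_{T,e}p_Tz_e\gamma_{T,e}$. In terms of the $v_{T,e}$, the squared coefficients in this expansion sum to

$$\rho^{-1}\sum_ez_e^2\,\frac{(Bw)_e}{w_e}\le\|z\|^2.$$

By Cauchy–Schwarz, $\|z\|^4\le\|z\|^2\,z^TFz$. Hence $F\succeq\Pi$.

For any vector $y$ and cycle $\gamma$,

$$\langle\gamma,y\rangle^2\le w(\gamma)\sum_{f\in\operatorname{supp}\gamma}\frac{y_f^2}{w_f}.\tag{A.1}$$

Summing gives

$$y^TFy\le\rho\sum_fy_f^2\,\frac{(B^Tw)_f}{w_f}\le\rho^2\|y\|^2,$$

so $F\preceq\rho^2\Pi$. Taking $y=\gamma$ in (A.1) and summing in the same way gives

$$\sum_{T,e}\|v_{T,e}\|^2\,|\operatorname{supp}v_{T,e}|\le\rho^2n.$$

Lemma 2.1 now yields $\kappa(M)\le3\rho^2$ and $\operatorname{nnz}(M)=O(n\rho^2\log n)$. □
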